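# Resilient Distributed Dispatch for Lossy Microgrid Flow Models: Accelerated Rates and Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how many communication periods are needed to dispatch distributed energy resources (DERs) when each link is only guaranteed to deliver one packet every $B$ periods. We use the flow model of Zholbaryssov, Fooladivanda and Domínguez-García, which has fixed voltage magnitudes, line limits, and no cycle constraints. The problem is assumed feasible, the costs are convex and continuous, and each bus can solve scalar convex problems exactly. We require a cost at most $\sigma$ above the optimum and, at every bus, an imbalance of at most $\epsilon$ times the rating of its lines. With the exact AC loss curves, whose normalized curvature is $\kappa>0$, we show that $O(B\Lambda^2/\sqrt{\kappa\epsilon})$ periods suffice, where $\Lambda$ is logarithmic in the problem data and tolerances. This result assumes that no bus has a surplus at some positive prices; without that assumption, it bounds the deficits only. With linearized losses, $O(B\epsilon^{-1}\ln(n(1+F/\sigma)))$ periods suffice without that assumption, where $n$ is the number of buses and $F$ is the cost range. On a family of large networks, no deterministic algorithm improves the second bound by more than a constant factor, or the first (for $\epsilon\le\kappa\le1/4$) by more than one logarithmic factor.

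*Keywords:* distributed algorithms, economic dispatch, AC microgrids, packet drops, lower bounds

## 1. Introduction

A microgrid without a central controller must compute its DER set-points through exchanges between neighboring buses. The set-points have to cover the loads and the losses and respect the line limits. They also have to be available before the operating conditions change, even though some packets are lost. Thus, the number of communication periods that a dispatch algorithm needs is a basic measure of its usefulness.

The authors in [1] linearize the line losses, replace the constraints with exact penalties, and give a subgradient algorithm that converges under packet drops. They give no rate under drops, and their bound for reliable links decays no faster than $1/\sqrt{k}$. Other methods for unreliable networks (see, e.g., [2–4]) assume strictly or strongly convex costs. For general convex costs, primal-dual methods (see, e.g., [5–7]) need on the order of $1/\epsilon$ exchanges, with constants that grow polynomially with the Lagrange multipliers or with network condition numbers. The authors in [8] reach $O(1/\sqrt\epsilon)$ with a centralized method, but each constraint must be strongly convex in all variables, and the bound is linear in the size of the multipliers. Bounds of the form $\epsilon^{-1}$ times a logarithm are known for some special programs, either by collecting entire subproblems in large messages [9, 10] or, for fractional matching, with short messages [11].

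In this work, we show that the curvature discarded by the linearization makes dispatch faster. To our knowledge, ours is the first distributed algorithm for this problem with an accuracy dependence of $1/\sqrt\epsilon$, up to logarithms, for general convex costs and with no polynomial dependence on network size or price spread. For the linearized problem of [1], we determine the worst-case communication time on large networks up to a constant. Each packet holds at most four real numbers and a counter modulo 3.

We build on several existing ideas. The convexity of the loss curves and the dual decomposition over lines appear in [12, 13]. Exponential penalties [14] and the monotonicity of network price updates [15] are classical. Multiplicative trust regions were used for matrix scaling in [16], accelerated price adjustment was studied for Fisher markets in [17], and our inner iteration is a standard variant of Nesterov's method [18]. Our algorithm for linearized losses adapts the area-convex regularizer of [19, 20], where an $O(\epsilon^{-1}\ln n)$ bound is proved for centralized box-simplex games. We combine it with the extrapolation of [21], remove the global normalization, and allow convex costs.

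We proceed in three steps. First, we treat the exact losses by proving a comparison principle that lets an accelerated method track prices of very different magnitudes. Second, we treat the linearized losses and make both algorithms resilient to packet drops (Theorem 1). Finally, we construct networks that yield the lower bounds (Theorem 2).

## 2. Preliminaries

In this section, we describe the line models, the required accuracy, and the communication model.

### 2.1. Physical Layer

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph with $n\ge2$ buses, and let $\mathcal E_i$ be the set of lines at bus $i$. Line $e=\{i,j\}$ has a state $x_e\in[-1,1]$, whose range encodes the line limits. It draws the powers $\phi_{ie}(x_e)$ and $\phi_{je}(x_e)$ from its endpoints. Both functions are $a_e$-Lipschitz and $\kappa a_e$-strongly convex, where $a_e>0$ and $\kappa\ge0$. These conditions force $\kappa\le1$. Two cases are of interest.

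*Linear gains.* In [1], $\phi_{ie}$ ranges over an interval and $\phi_{je}=-\alpha_e\phi_{ie}$, with $0<\alpha_e\le1$. After rescaling, both functions are affine, $\kappa=0$, and $a_e$ can be taken as half the length of the interval.

*Exact AC losses.* Let $g_e>0$ be the conductance, $\beta_e$ the magnitude of the susceptance, and $\theta$ the angle difference. For fixed voltage magnitudes,

$$\phi_{ie}=g_eV_i^2+V_iV_j(\beta_e\sin\theta-g_e\cos\theta),\qquad \phi_{je}=g_eV_j^2-V_iV_j(\beta_e\sin\theta+g_e\cos\theta).\tag{1}$$

As in [1], the admissible angles satisfy $|\theta|<\arctan(\beta_e/g_e)$. Parametrize them by $\sin\theta=s_e^0+s_ex_e$, with $s_e>0$. The first derivatives in $x_e$ are $V_iV_js_e(\pm\beta_e+g_e\tan\theta)$, and both second derivatives equal $V_iV_jg_es_e^2/\cos^3\theta$. Hence, we may take

$$a_e=2V_iV_j\beta_es_e,\qquad \kappa=\min_e\frac{g_es_e}{2\beta_e}>0 .$$

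We call $w_i:=\sum_{e\in\mathcal E_i}a_e$ the *rating* of bus $i$, and set $W:=\sum_iw_i$ and $\underline w:=\min_iw_i$.

### 2.2. Security-Constrained Economic Dispatch

The injection $P_i$ lies in a compact interval $I_i$, which is a single point at a load. Its cost $f_i$ is convex and continuous on $I_i$. With the flow balance $b_i(P,x):=P_i-\sum_{e\in\mathcal E_i}\phi_{ie}(x_e)$, the problem is

$$\textbf{OD}:\quad\min\ f(P):=\sum_if_i(P_i)\quad\text{subject to}\quad b(P,x)=0,\quad P_i\in I_i,\quad x_e\in[-1,1].$$

We assume that OD is feasible, and denote its value by $f^{\rm opt}$. With linear gains, OD is problem DOD1 of [1]. With (1), it is the nonconvex problem that DOD1 approximates. As in [1], angle differences need not sum to zero around cycles. On radial networks, therefore, (1) gives the exact active power flow equations.

The interval $J_i:=\sum_{e\in\mathcal E_i}\phi_{ie}([-1,1])$ has length at most $2w_i$. Replacing $I_i$ with $I_i\cap J_i$ does not change OD, so we assume $I_i\subseteq J_i$. Then, within the box constraints,

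$$|b_i(P,x)|\le2w_i.\tag{2}$$

Let $F$ be a known upper bound on $\sum_i(\max_{I_i}f_i-\min_{I_i}f_i)$. For $\epsilon\in(0,1]$ and $\sigma>0$, an *$(\epsilon,\sigma)$-dispatch* is a pair $(P,x)$ that satisfies all box constraints and

$$f(P)\le f^{\rm opt}+\sigma,\qquad |b_i(P,x)|\le\epsilon w_i,\quad\forall i\in\mathcal V.$$

By continuity, every limit point of such pairs as $\epsilon,\sigma\to0$ is a minimum of OD.

### 2.3. Cyber Layer

In each period, every bus broadcasts one packet to its neighbors in $\mathcal G$. Each copy either arrives within that period or is lost. As in [1], each direction of each link delivers at least once in any $B$ consecutive periods. The losses are otherwise arbitrary, and $B$ need not be known.

A bus knows its own cost, limits and lines, together with the scalar parameters of the algorithm. We count only communication. The local computations below are scalar convex minimizations, which we assume are exact; the algorithm in [1] uses only subgradients.

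## 3. Fast Distributed Dispatch Over Time-Varying Communication Networks

In this section, we first design the two algorithms for reliable synchronous exchanges, and then account for packet drops.

We avoid exact penalties because congestion can make the required weight exponentially large. To see this, place a DER with cost $P\in[0,1]$ at bus 1 and a load $\alpha^{n-1}/2$ at bus $n$. Use lines $(i,i+1)$ with flows in $[0,1]$ and lines $(1,i)$, $i\ge3$, with flows in $[0,\tau]$, all with gain $\alpha<1$. For small $\tau$, every feasible point has positive flow on each line $(i,i+1)$. Sending $t$ units less along this path saves $t$ and leaves a deficit of $\alpha^{n-1}t$. An exact penalty thus needs weight at least $\alpha^{1-n}$, although the diameter is at most 2. In particular, the diameter-based estimate in [1, Eq. (6)] does not give a sufficient weight in general.

### 3.1. Exponential Penalty Approach

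Here and in Section 3.2, $\kappa>0$. For prices $y\in(0,\infty)^n$ and $e=\{i,j\}$, define

$$x_e(y):=\arg\min_{x\in[-1,1]}\{y_i\phi_{ie}(x)+y_j\phi_{je}(x)\},\qquad G_i(y):=\sum_{e\in\mathcal E_i}\phi_{ie}(x_e(y)).$$

Let $\psi(y)$ be minus the sum of these minima. It is convex and, since the minimizers are unique, differentiable with $\nabla\psi=-G$. Let $\pi_i(y_i):=\max_{P\in I_i}\{y_iP-f_i(P)\}$, and let $S_i(y_i)=\partial\pi_i(y_i)$ be the set of maximizers. If $y_i>y_i'$, every element of $S_i(y_i)$ is at least every element of $S_i(y_i')$.

**Assumption 1.** For known $c>0$ and $R\ge1$, there exist $y^\circ\in[c/R,c]^n$ and $P_i^\circ\in S_i(y_i^\circ)$ such that $P_i^\circ\le G_i(y^\circ)$ for all $i$.

In words, no bus has a surplus at some positive prices. This holds with $R=1$ if the voltage magnitudes are equal, zero flow is allowed on every line, $\min I_i\le0$ at every bus, and marginal costs are at least $c$. It also holds whenever the convex relaxation $b\ge0$ has positive Lagrange multipliers, with $R$ their largest ratio. Since $G$ is invariant under scaling of $y$, the assumption remains true when $c$ is decreased.

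**Lemma 1.** For $y,y'\in(0,\infty)^n$:

(a) if $y_i/y_i'\ge y_j/y_j'$ for all neighbors $j$ of $i$, then $G_i(y)\le G_i(y')$;

(b) $|G_i(y)-G_i(y')|\le w_i\|\ln y-\ln y'\|_\infty/\kappa$;

(c) $(y-y')^\top(\nabla\psi(y)-\nabla\psi(y'))\le\frac2\kappa\sum_iw_i\frac{(y_i-y_i')^2}{y_i+y_i'}$.

*Proof.* Fix $e=\{i,j\}$. Let $x=x_e(y)$, $x'=x_e(y')$, $Y=y_i+y_j+y_i'+y_j'$, and $D=|y_i-y_i'|+|y_j-y_j'|$. Adding the strong convexity inequalities at the two minimizers gives

$$\tfrac12\kappa a_eY(x-x')^2\le\sum_{l\in\{i,j\}}(y_l-y_l')\big(\phi_{le}(x')-\phi_{le}(x)\big)\le a_eD|x-x'|.\tag{3}$$

Thus, $|x-x'|\le2D/(\kappa Y)$. Part (b) follows because $|s-t|\le\frac{s+t}{2}|\ln s-\ln t|$ for $s,t>0$.

The middle term in (3) is at most $2a_eD^2/(\kappa Y)$. By the Cauchy–Schwarz inequality, $D^2/Y\le\sum_{l\in\{i,j\}}(y_l-y_l')^2/(y_l+y_l')$. Summing over the lines gives (c).

For (a), rescale $y'$ so that $y_j'=y_j$, which leaves $x'$ unchanged. Then $y_i\ge y_i'$. If equality holds, $x=x'$. Otherwise, nonnegativity of the middle term in (3) gives $\phi_{ie}(x)\le\phi_{ie}(x')$. Summing over $\mathcal E_i$ gives (a). □

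Let $c_0:=\min\{c,\sigma/(3W)\}$, and choose an integer $\Lambda$ and a weight $\mu$ by

$$\Lambda\ge\ln\max\Big\{R,\ \frac1{\kappa\epsilon},\ \frac{W+2F/(\epsilon c_0)}{\underline w}\Big\},\qquad\mu:=\frac{\epsilon}{\Lambda+1}.\tag{4}$$

Note that $\Lambda\ge1$. Until the end of Section 3.2, we divide the costs, $F$ and $\sigma$ by $c_0$. Then $c_0=1$, $\sigma\ge3W$, and Assumption 1 holds with $c=1$.

We replace the $i$th balance constraint with the penalty $\mu w_i\exp(-b_i/(\mu w_i))$. The dual of the resulting problem is

$$\textbf{OD}':\quad\min_{y>0}\ \psi(y)+\sum_i\big[\pi_i(y_i)+\mu w_iy_i(\ln y_i-1)\big].$$

The functions $\psi$ and $\pi_i$ are Lipschitz. The last term is strictly convex and superlinear, with slope $-\infty$ at zero. Hence, OD′ has a unique minimum $y^\star$. With $u^\star:=\ln y^\star$, its optimality condition provides $P_i^\star\in S_i(y_i^\star)$ such that

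$$P_i^\star-G_i(y^\star)=-\mu w_iu_i^\star.\tag{5}$$

The next proposition shows that these imbalances are small at every bus.

**Proposition 1.** Under Assumption 1, $\|u^\star\|_\infty\le\Lambda$ and

$$f(P^\star)+\mu\sum_iw_iy_i^\star u_i^\star\le f^{\rm opt}.\tag{6}$$

*Proof.* The pair $(P^\star,x(y^\star))$ minimizes $f(P)-(y^\star)^\top b(P,x)$ over the box constraints. Comparing it with a minimum of OD and using (5) gives (6).

Since $u\exp(u)\ge-1$ for all $u$, (6) implies $\mu w_iy_i^\star u_i^\star\le F+\mu W$. Suppose $u_i^\star>\Lambda$. Using $\mu\Lambda\ge\epsilon/2$, we obtain $\underline w\exp(\Lambda)<2F/\epsilon+W$, which contradicts (4).

For the lower bound, let $i$ minimize $y_i^\star/y_i^\circ$, and suppose that this ratio is less than 1. Then $P_i^\star\le P_i^\circ$, and Lemma 1(a) gives $G_i(y^\circ)\le G_i(y^\star)$. Hence $P_i^\star\le G_i(y^\star)$, and (5) gives $y_i^\star\ge1\ge y_i^\circ$, a contradiction. Therefore, $y^\star\ge y^\circ$ and $u_i^\star\ge-\ln R\ge-\Lambda$ for all $i$. □

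### 3.2. Accelerated Dispatch with Exact Losses

The entries of $y^\star$ may differ by a factor of $\exp(2\Lambda)$, so OD′ can be badly conditioned in the Euclidean norm. We therefore work in stages, each confined to prices within a constant factor of a center $\omega\in(0,\infty)^n$. For $d\in[1,\Lambda]$, define

$$Q_i:=\{v>0:|\ln(v/\omega_i)|\le1\},\qquad h_i(v):=\pi_i(v)+\mu w_iv\big(d\ln v-d-(d-1)\ln\omega_i\big).$$

Let $h(y):=\sum_ih_i(y_i)$, and let $\hat y$ be the minimum of $\Phi:=\psi+h$ over $Q:=\prod_iQ_i$. The following comparison principle shows that each stage reduces the worst error over all buses.

**Proposition 2.** If $\|\ln\omega-u^\star\|_\infty\le d$, then $\|\ln\hat y-u^\star\|_\infty\le d-1$.

*Proof.* Let $\hat u=\ln\hat y$, let $i$ maximize $\hat u_i-u_i^\star$, and suppose that this maximum exceeds $d-1$. Then $\hat u_i>\ln\omega_i-1$, so $\hat y_i$ is not the lower endpoint of $Q_i$. By optimality, some $\hat P\in S_i(\hat y_i)$ satisfies

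$$\hat P-G_i(\hat y)+\mu w_i\big(d\hat u_i-(d-1)\ln\omega_i\big)\le0.$$

Since $\hat y_i>y_i^\star$, we have $\hat P\ge P_i^\star$. By Lemma 1(a), $G_i(\hat y)\le G_i(y^\star)$. Using (5), we obtain $d\hat u_i-(d-1)\ln\omega_i\le u_i^\star$, and hence

$$d(\hat u_i-u_i^\star)\le(d-1)(\ln\omega_i-u_i^\star)\le d(d-1),$$

a contradiction. The same argument at a bus minimizing $\hat u_i-u_i^\star$, with all inequalities reversed, gives the other side. □

To approximate $\hat y$, set $\eta:=\sqrt{\kappa\mu d}/4$ and $y[0]=v[0]=\omega$. Each bus $i$ executes

$$z_i[k]=(1-\eta)y_i[k]+\eta v_i[k],\tag{7}$$

$$v_i[k+1]=\arg\min_{v\in Q_i}\Big\{h_i(v)-G_i(z[k])\,v+\frac{3\eta w_i}{2\kappa\omega_i}(v-v_i[k])^2\Big\},\tag{8}$$

$$y_i[k+1]=(1-\eta)y_i[k]+\eta v_i[k+1].\tag{9}$$

One iteration requires one exchange of the scalars $z_i[k]$. All iterates remain in $Q$.

**Proposition 3.** Let Assumption 1 hold, $\|\ln\omega-u^\star\|_\infty\le d$, and $K=\lceil18\Lambda/\eta\rceil$. Then $\|\ln y[K]-\ln\hat y\|_\infty\le\kappa\mu$.

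*Proof.* We use the norm $\|v\|^2:=\sum_iw_iv_i^2/\omega_i$. On $Q$, we have $\omega_i/3\le y_i\le3\omega_i$. Thus, $h$ is $m$-strongly convex with $m=\mu d/3$. Integrating Lemma 1(c) along a segment gives, with $L=3/\kappa$,

$$\psi(y')\le\psi(y)+\nabla\psi(y)^\top(y'-y)+\tfrac L2\|y'-y\|^2,\qquad y,y'\in Q.$$

Since $\mu d\le1$, we have $\eta\le1/4$ and

$$L\eta^2=\tfrac9{16}m\le(1-\eta)m.\tag{10}$$

Let $\ell\le\psi$ be the linearization of $\psi$ at $z[k]$. We omit the index $k$ and mark index $k+1$ with a plus sign. Since $y^+-z=\eta(v^+-v)$,

$$\begin{aligned}\Phi(y^+)&\le(1-\eta)\Phi(y)+\eta\Big[\ell(v^+)+h(v^+)+\tfrac{L\eta}2\|v^+-v\|^2\Big]\\&\le(1-\eta)\Phi(y)+\eta\Big[\Phi(\hat y)+\tfrac{L\eta}2\|\hat y-v\|^2-\tfrac{L\eta+m}2\|\hat y-v^+\|^2\Big].\end{aligned}$$

The second step holds because, by (8), $v^+$ minimizes the first bracket over $Q$, and that bracket is $(L\eta+m)$-strongly convex. By (10), the quantity

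$$E[k]:=\Phi(y[k])-\Phi(\hat y)+\tfrac{\eta(L\eta+m)}2\|v[k]-\hat y\|^2$$

satisfies $E[k+1]\le(1-\eta)E[k]$.

Next, we bound $E[0]$. We have $\Phi(y)-\Phi(\hat y)\ge\frac m2\|y-\hat y\|^2$ on $Q$, and $\eta(L\eta+m)\le m$ by (10). Hence, $E[0]\le2(\Phi(\omega)-\Phi(\hat y))$. A subgradient of $\Phi$ at $\omega$ has entries $P_i-G_i(\omega)+\mu w_i\ln\omega_i$, with $P_i\in S_i(\omega_i)$. Proposition 1 gives $|\ln\omega_i|\le2\Lambda$, so by (2) these entries are at most $4w_i$ in magnitude. Since $|\omega_i-\hat y_i|\le2\omega_i$, it follows that $E[0]\le16W\exp(2\Lambda)$.

Using $W/\underline w\le\exp(\Lambda)$ and $864<\exp(7)$, we obtain

$$(\ln y_i[K]-\ln\hat y_i)^2\le\frac{9(y_i[K]-\hat y_i)^2}{\omega_i^2}\le\frac{18E[K]}{mw_i\omega_i}\le\frac{864}{\mu}\exp(5\Lambda-\eta K)\le\frac{\exp(-6\Lambda)}\mu.$$

By (4), $\kappa\mu\ge\exp(-2\Lambda)$. The last expression is therefore at most $\kappa^3\mu^2\le(\kappa\mu)^2$. □

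**Algorithm 1: Dispatch with exact losses.**

1. Set $\omega_i=1$ for all $i$.
2. For $d=\Lambda,\Lambda-\frac12,\ldots,1$, execute $K=\lceil18\Lambda/\eta\rceil$ iterations of (7)–(9), and set $\omega:=y[K]$.
3. Exchange $\omega$, and output $x=x(\omega)$ and

$$P_i=\arg\min_{P\in I_i}\Big\{f_i(P)+\mu w_i\exp\Big(\frac{G_i(\omega)-P}{\mu w_i}\Big)\Big\}.\tag{11}$$

**Proposition 4.** Under Assumption 1, Algorithm 1 returns an $(\epsilon,\sigma)$-dispatch after at most $410\Lambda^2/\sqrt{\kappa\epsilon}$ exchanges.

*Proof.* By Proposition 1, $\|\ln\omega-u^\star\|_\infty\le d$ at the first stage. By Propositions 2 and 3, stage $d$ ends with $\|\ln\omega-u^\star\|_\infty\le d-1+\kappa\mu\le d-\frac12$. The hypothesis thus holds at every stage, and the last one ends with $\|\ln\omega-u^\star\|_\infty\le\kappa\mu$. Lemma 1(b) then gives

$$|G_i(\omega)-G_i(y^\star)|\le\mu w_i.\tag{12}$$

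Let $u_i:=-b_i(P,x)/(\mu w_i)$. Optimality in (11) means that $P_i\in S_i(\exp u_i)$, so $(P_i-P_i^\star)(u_i-u_i^\star)\ge0$. By (5),

$$\mu w_i(u_i-u_i^\star)+(P_i-P_i^\star)=G_i(\omega)-G_i(y^\star).$$

Hence $|u_i-u_i^\star|\le1$, and $|b_i|\le\mu(\Lambda+1)w_i=\epsilon w_i$.

Comparing $P_i$ with $P_i^\star$ in (11), and using (5) and (12), gives $f_i(P_i)\le f_i(P_i^\star)+\mu w_i\exp(u_i^\star+1)$. Since $\exp(u+1)-u\exp(u)<6$ for all $u$, (6) yields

$$f(P)\le f^{\rm opt}+6\mu W\le f^{\rm opt}+\sigma.$$

Finally, there are $2\Lambda-1$ stages, $\sum_dd^{-1/2}\le4\sqrt\Lambda$, and $\mu\ge\epsilon/(2\Lambda)$. The number of exchanges is at most

$$2\Lambda+\sum_d\frac{72\Lambda}{\sqrt{\kappa\mu d}}\le2\Lambda+\frac{288\sqrt2\,\Lambda^2}{\sqrt{\kappa\epsilon}}\le\frac{410\Lambda^2}{\sqrt{\kappa\epsilon}}.\qquad\square$$

### 3.3. Dispatch with Linear Gains

We now let all $\phi_{ie}$ be affine, and we do not use Assumption 1. Rescale each DER output affinely to $[-1,1]$, and collect these variables and the line states in a vector $\xi$, omitting those on which nothing depends. We write $f(\xi)$ for the cost.

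Let $r_p(\xi)$, $p=1,\ldots,2n$, be the affine functions $\pm b_i/(2w_i)$, and let $A$ be their coefficient matrix. By (2) and $I_i\subseteq J_i$, we have $|r_p|\le1$ and $\sum_j|A_{pj}|\le1$. For $y[k]\in(0,\infty)^{2n}$, define

$$q_p(\xi):=\tfrac12\sum_j|A_{pj}|\xi_j^2\in[0,\tfrac12],\qquad M[k]:=\operatorname{diag}(|A|^\top y[k]),$$

where $|A|$ is taken entrywise. Set

$$T:=\big\lceil24\epsilon^{-1}\ln\big(3n(1+F/\sigma)\big)\big\rceil,\tag{13}$$

and start from $\xi[0]=0$ and $y_p[-1]=y_p[0]=\sigma T/(24n)$. The iterations are

$$\xi[k+1]=\arg\min_{\|\xi\|_\infty\le1}\Big\{f(\xi)+(2y[k]-y[k-1])^\top r(\xi)+\tfrac12\xi^\top M[k]\xi-\xi^\top M[k-1]\xi[k]\Big\},\tag{14}$$

$$y_p[k+1]=y_p[k]\exp\Big(\frac{r_p(\xi[k+1])-q_p(\xi[k+1])+q_p(\xi[k])}{12}\Big).\tag{15}$$

Problem (14) separates over the coordinates. Each bus broadcasts its two prices divided by $w_i$. Both endpoints of a line can then compute the same line state, and each bus can evaluate (15). Thus, one iteration requires one exchange.

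**Proposition 5.** The average $\bar\xi:=\frac1T\sum_{k=1}^T\xi[k]$ is an $(\epsilon,\sigma)$-dispatch.

*Proof.* We write iteration indices as superscripts, and let $r^k=r(\xi^k)$, $q^k=q(\xi^k)$ and $\Delta^k=y^k-y^{k-1}$. Let $\xi^*$ be a minimum of OD, so that $r(\xi^*)=0$. Optimality in (14) gives

$$f(\xi^{k+1})-f^{\rm opt}+\langle y^k+\Delta^k,r^{k+1}\rangle+\langle M^k\xi^{k+1}-M^{k-1}\xi^k,\ \xi^{k+1}-\xi^*\rangle\le0.\tag{16}$$

Expanding the products shows that

$$\langle y^k+\Delta^k,r^{k+1}\rangle=\langle y^{k+1},r^{k+1}\rangle-\langle\Delta^{k+1},r^{k+1}\rangle+\langle\Delta^k,r^k\rangle+\langle\Delta^k,r^{k+1}-r^k\rangle,$$

$$\begin{aligned}\langle M^k\xi^{k+1}-M^{k-1}\xi^k,\xi^{k+1}\rangle={}&2\langle y^k,q^{k+1}\rangle-2\langle y^{k-1},q^k\rangle+\langle y^{k-1},q(\xi^{k+1}-\xi^k)\rangle\\&-\langle y^{k+1}-\Delta^{k+1}-\Delta^k,\ q^{k+1}-q^k\rangle.\end{aligned}$$

Define

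$$U^k:=12\|y^k\|_1-\langle\Delta^k,r^k\rangle+2\langle y^{k-1},q^k\rangle-\langle\xi^*,M^{k-1}\xi^k\rangle.$$

By these identities and (15), inequality (16) becomes

$$f(\xi^{k+1})-f^{\rm opt}+U^{k+1}-U^k+\sum_p\rho_p^k\le0,\tag{17}$$

where, omitting the index $p$,

$$\rho^k=12\Big[y^{k+1}\ln\frac{y^{k+1}}{y^k}-\Delta^{k+1}\Big]+\Delta^k(r^{k+1}-r^k)+(\Delta^k+\Delta^{k+1})(q^{k+1}-q^k)+y^{k-1}q(\xi^{k+1}-\xi^k).$$

We now show that $\sum_{k=0}^{T-1}\rho^k\ge0$ for each $p$. The exponent in (15) is at most $1/8$ in magnitude, so consecutive prices differ by a factor less than $1.14$. Let $\delta^k:=(\Delta^k)^2/y^{k-1}$. By Taylor's theorem, the first term of $\rho^k$ is at least

$$6(\Delta^{k+1})^2/\max\{y^k,y^{k+1}\}\ge5\delta^{k+1}.$$

Let $s:=\sum_j|A_{pj}||\xi_j^{k+1}-\xi_j^k|$. Then $|r^{k+1}-r^k|\le s$ and $|q^{k+1}-q^k|\le s$, and the Cauchy–Schwarz inequality gives $q(\xi^{k+1}-\xi^k)\ge s^2/2$. The other three terms of $\rho^k$ therefore sum to at least

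$$-(2|\Delta^k|+|\Delta^{k+1}|)s+\tfrac12y^{k-1}s^2\ge-\frac{6(\Delta^k)^2+3(\Delta^{k+1})^2}{2y^{k-1}}\ge-3\delta^k-2\delta^{k+1}.$$

Thus, $\rho^k\ge3(\delta^{k+1}-\delta^k)$, and the claim follows from $\delta^0=0$.

We have $U^0=\sigma T$ and $U^T\ge(12-0.14-1.14)\|y^T\|_1\ge10\|y^T\|_1$. Summing (17) gives

$$\sum_{k=1}^T\big(f(\xi^k)-f^{\rm opt}\big)+10\|y^T\|_1\le\sigma T.$$

By convexity, $f(\bar\xi)\le f^{\rm opt}+\sigma$. Each term of the sum is at least $-F$, so $y_p^T/y_p^0\le2.4n(1+F/\sigma)$. Summing the logarithms in (15), we obtain

$$T\,r_p(\bar\xi)=12\ln(y_p^T/y_p^0)+q_p^T\le12\ln\big(3n(1+F/\sigma)\big)\le\epsilon T/2.$$

This holds for both signs at each bus, so $|b_i(\bar\xi)|\le\epsilon w_i$. □

### 3.4. Asynchronous Information Exchange

To tolerate drops, we use a local synchronizer [22], in the same spirit as the acknowledgement scheme in [1]. Consider a synchronous algorithm with $T$ exchanges, in which bus $i$ sends the messages $m_i[0],\ldots,m_i[T-1]$.

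Bus $i$ keeps a counter $t_i$, initially zero. In every period, including after it has finished, it broadcasts $(t_i\bmod3,\ m_i[t_i-1],\ m_i[t_i])$, leaving undefined entries blank. Suppose that, at the end of a period, $t_i<T$ and bus $i$ holds $m_j[t_i]$ from every neighbor $j$. It then performs the corresponding update and increments $t_i$.

**Theorem 1.** Let OD be feasible, and let each directed link deliver at least once in any $B$ consecutive periods. With the above scheme:

(a) If $\kappa>0$ and Assumption 1 holds, Algorithm 1 returns an $(\epsilon,\sigma)$-dispatch within $410B\Lambda^2/\sqrt{\kappa\epsilon}$ periods, where $\Lambda$ is given by (4).

(b) For linear gains, (14)–(15) return an $(\epsilon,\sigma)$-dispatch within $B\lceil24\epsilon^{-1}\ln(3n(1+F/\sigma))\rceil$ periods.

If each directed link merely delivers infinitely often, the same outputs are obtained in finite time.

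*Proof.* A bus passes from $t$ to $t+1$ only after all its neighbors have reached $t$. Neighboring counters thus differ by at most one, and the residue modulo 3 identifies the messages in each packet. Hence, all updates coincide with those of the synchronous algorithm.

Let $t<T$ be the smallest counter. While a bus has counter $t$, each neighbor has counter $t$ or $t+1$, so each of that neighbor's packets contains its message $t$. Once every directed link has delivered again, the smallest counter is at least $t+1$. This takes at most $B$ periods, or finitely many under the weaker hypothesis. Propositions 4 and 5 complete the proof. □

The final algorithm in [1] penalizes only deficits. For this one-sided requirement, Assumption 1 can be removed.

**Corollary 1.** Let $\kappa>0$ and let OD be feasible. Then one can compute $(P,x)$ within the box constraints, with $f(P)\le f^{\rm opt}+\sigma$ and $b_i\ge-\epsilon w_i$ for all $i$, in

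$$O\Big(\frac B{\sqrt{\kappa\epsilon}}\ln^2\frac{W(1+F/\sigma)}{\kappa\epsilon\underline w}\Big)$$

periods.

*Proof.* Let $c=\sigma/(8W)$. On $[\min J_i,\max I_i]$, define the convex continuous cost

$$\tilde f_i(p):=\min\{f_i(P):P\in I_i,\ P\ge p\}+2c(p-\min J_i).$$

Its slope is at least $2c$, so the injection at price $c$ is $\min J_i\le G_i$. Assumption 1 therefore holds with $R=1$. The optimal value and the cost range increase by at most $4cW=\sigma/2$.

Apply Theorem 1(a) with cost tolerance $\sigma/2$, and replace each output $p_i$ with a $P_i\ge p_i$ that attains the minimum above. This does not decrease any $b_i$, and $f(P)\le\tilde f(p)\le f^{\rm opt}+\sigma$. □

## 4. Worst-Case Example

In this section, we show that Theorem 1 is close to the best possible. We allow any deterministic algorithm, with unlimited packet length and computation, and with the entire graph known to all buses. Only the costs and injection limits are private. Each line state is output by an endpoint of that line.

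Indistinguishability on graphs of large girth is a standard tool for such bounds (see, e.g., [23, 24]). Here, we subdivide the edges to a length set by the losses. We use the theorem in [25] that, for every $g\ge3$, there is a 3-regular graph with girth at least $g$ and at most $2^{g+1}$ vertices.

**Theorem 2.** Let $0\le\kappa\le1/4$, let $\nu\ge2$ be an integer, and suppose that

$$H:=\Big\lfloor\frac1{42\sqrt{\epsilon(\epsilon+\kappa)}}\Big\rfloor\ge1.$$

There is a network with maximum degree 3 and $2^\nu\le n\le6\cdot4^\nu H$ buses, and a family of feasible instances on it, with the following property. Any deterministic algorithm that guarantees $b_i\ge-\epsilon w_i$ for all $i$, on all these instances and under all admissible drop patterns, needs at least $B(\nu-1)H$ periods.

For $\kappa=0$, the lines have linear gain 1. For $\kappa>0$, they have the form (1), and Assumption 1 holds with $c=R=1$.

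*Proof.* Take a connected 3-regular graph with girth at least $2\nu+1$ and $N\le4^{\nu+1}$ vertices, which we call *junctions*. Replace every edge with a path of $H$ lines. The girth forces $N\ge2^\nu$, and $n\le3NH/2\le6\cdot4^\nu H$.

Each line draws $\pm x+\lambda(x)$ from its endpoints, where

$$\lambda(x)=8\kappa\big(1-\sqrt{1-x^2/4}\big)\in[0,2\kappa x^2].$$

This is (1) with unit voltages, $\beta_e=2$, $g_e=8\kappa$ and $\sin\theta=x/2$. We have $a_e=2$ and $W=6NH$. Buses other than junctions have zero injection. Let $D:=7\epsilon H$. The choice of $H$ gives $D\le1/6$ and $144\kappa DH\le1$.

For each junction $o$, define an instance $\mathcal I_o$ as follows. Junctions at distance less than $\nu H$ from $o$ have load $D$. All other junctions have a DER with range $[0,1]$ and cost $f_i(P)=P$. For $\kappa>0$, unit prices give $G=0$, so Assumption 1 holds.

We first show that $\mathcal I_o$ is feasible. Let $0\le p\le3D$. Since $2p\le1$ and $\lambda(2p)\le8\kappa p^2\le p$, some $x\in[0,2p]$ satisfies $x-\lambda(x)=p$. A line can thus deliver $p$ while drawing

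$$p+2\lambda(x)\le p+144\kappa D^2\le p+D/H.$$

By induction, a path of $H$ lines can deliver any amount up to $2D$ while drawing at most $3D$.

Because of the girth, the shortest paths from $o$ to the junctions within distance $\nu H$ form a tree. In this tree, $o$ has three child junctions, and every other loaded junction has two. Let $o$ obtain $D/3$ from each child. Every other loaded junction needs at most $D+3D$, and obtains half of that amount from each child. The DERs at the leaves supply at most $3D\le1$. Setting all other flows and outputs to zero gives a feasible point.

Now let all links deliver only in the periods that are multiples of $B$. After $k$ periods, the output of a bus depends only on the private data within distance $\lfloor k/B\rfloor$. Suppose that an algorithm meets the guarantee after $k<B(\nu-1)H$ periods, and apply its local rules to the infeasible data in which *every* junction has load $D$.

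Fix a bus $i$ and a nearest junction $o$. Bus $i$ and its neighbors lie within distance $\lfloor H/2\rfloor+1\le H$ of $o$. Their outputs thus depend only on data at distance less than $\nu H$ from $o$, and equal their outputs on $\mathcal I_o$. Hence, $b_i\ge-\epsilon w_i$. Summing over $i$ gives

$$\sum_ib_i\ge-\epsilon W=-6\epsilon NH.$$

However, there is no generation and the losses are nonnegative, so $\sum_ib_i\le-ND=-7\epsilon NH$, a contradiction. □

To compare the two theorems, take $\nu$ large enough that $n\ge\epsilon^{-2}$. Then $6H\le\sqrt n$, so $\nu\ge\frac12\log_4n$, and the lower bound is $\Omega\big(B\ln n/\sqrt{\epsilon(\epsilon+\kappa)}\big)$. On these instances, we may take $F=n$, and $W/\underline w\le3n/2$. For $\sigma\ge1/n$, we obtain the bounds in Table 1.

Table 1: Communication periods on the networks of Theorem 2, for $n\ge\epsilon^{-2}$ and $\sigma\ge1/n$.

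| Line model | Lower bound | Upper bound |
|---|---|---|
| Linear gains | $\Omega(B\ln n/\epsilon)$ | $O(B\ln n/\epsilon)$ |
| Exact losses, $\epsilon\le\kappa\le1/4$ | $\Omega(B\ln n/\sqrt{\kappa\epsilon})$ | $O(B\ln^2n/\sqrt{\kappa\epsilon})$ |

## 5. Conclusion

We have strengthened the asymptotic convergence result of [1] to finite-time guarantees that hold at every bus and require no exact penalty weight. For linearized losses, the resulting communication time is optimal on our worst-case networks, up to a constant, among deterministic algorithms. For the exact loss curves, the dependence on accuracy improves from $1/\epsilon$ to $1/\sqrt{\kappa\epsilon}$, up to logarithms. This holds for the full imbalance under Assumption 1, and for the deficits without it. The constants have not been optimized, and we have not tested the algorithms numerically. Closing the remaining logarithmic gap and incorporating cycle constraints are open problems.
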